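# Estimating Grid Topologies without a Power Flow Model: An Elimination based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for learning a grid from nodal voltages assume either linearized power flows or a lossless radial network. This paper shows that the flow model can itself be learned. We allow any connected graph, an unknown smooth law on each line (lossy AC included), voltage-dependent loads, and load correlations caused by a hidden common state. Under a non-degeneracy condition met in normal operation, the voltage distribution determines the neighbors of each non-leaf bus and its entire balance equation, up to a constant affine map. Exceptions can occur only if the load density at that bus solves an algebraic differential equation of bounded order. This condition does not involve the flow laws, and an arbitrarily small perturbation of the load removes it. Gaussian and exponential loads show that exceptions do occur. For compact, uniformly well-conditioned classes of bounded-degree grids with $n$ buses, we prove that $\Theta(\log n)$ samples are necessary and sufficient to recover the topology, and that recovery takes polynomial time.

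## I. Introduction

The operator of a distribution grid often knows its bus voltages better than it knows which lines are energized. Topology learning tries to close this gap from voltage fluctuations alone. The difficulty is that the fluctuations are produced by unknown loads acting through unknown lines. Losses, inverter controls and voltage-dependent consumption make even the form of the equations uncertain.

Deka, Backhaus and Chertkov [1] proposed a method meant to work across flow laws and load distributions. They wrote the voltage density as a product of local load factors and one Jacobian determinant. If the determinant splits into local factors, conditional independence tests reveal a radial topology. It does split for linear flows, but in general it couples the whole grid.

We remove this separability condition. The determinant may involve every voltage, but it is always a polynomial in functions of *two* voltages, because a line has two ends. The load factor of a non-leaf bus involves at least *three*. We show that this difference identifies both the topology and the physical equations.

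### A. Prior Work

For linearized flows, voltage statistics identify radial grids [1], [2], their multi-phase versions [3], and meshed grids without triangles [4]. Blind source separation is applied to the DC model in [5]. Logarithmic sample bounds for linear networks with known injection covariance appear in [6]. Unknown monotone flow laws are treated in [7] for lossless radial networks with scalar potentials. That paper leaves lossy flows, loopy networks and sample complexity open. Exact admittance identification as in [8], [9] also uses current measurements. See [10] for a survey.

The problem is an instance of nonlinear independent component analysis. The linear case rests on the Darmois–Skitovich theorem [11]. The unrestricted nonlinear case is not identifiable [12], and the positive results of [13], [14] constrain the mixing map, for example to be conformal or sparse. For acyclic causal models, [15], [16] show that non-identifiability forces a differential equation linking the densities and the mechanisms. Our conclusion is in the same spirit. With nonlinear feedback the usual Markov property fails [17]. Identifiability with feedback has been studied for linear models [18] and for two variables with Gaussian noise [19].

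Our proof borrows three classical ideas. Ostrowski [20] connected superpositions of functions of few variables with algebraic differential equations. Removing the unknown functions of a functional equation one at a time is the method behind the Darmois–Skitovich theorem. Linearizing algebraic relations by Kähler differentials follows Johnson [21] and Ax [22].

### B. Contribution

Our main result, Theorem 1, states that *the voltage distribution determines the balance equation of every non-leaf bus with a generic load, up to a constant affine map.* It therefore also determines that load in every snapshot, up to the same map. Corollary 1 deduces the topology of any connected grid, including grids with triangles. The flow laws need not be generic, parametric, lossless or scalar, and the observer need not know their form. Only the density near one operating point is used. Theorem 2 gives the optimal dependence of the sample size on the number of buses.

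Section II describes the flow laws. Section III gives the voltage distribution and defines generic loads. Section IV proves identifiability. Section V presents the learning algorithm, and Section VI concludes.

## II. Meshed Grid: Structure and Flow Laws

**Structure**: The grid is an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ load buses, with degrees at most $\Delta$. The choice $\Delta=n-1$ allows every graph. Substations have fixed voltages and are not in $\mathcal V$. Let $N[a]$ consist of bus $a$ and its neighbors. For $S\subseteq\mathcal V$, put $N[S]=\bigcup_{a\in S}N[a]$ and $N_2[S]=N[N[S]]$. A bus is *internal* if it has at least two neighbors.

**Flow Laws**: Bus $a$ has an observed voltage $x_a\in\mathbb R^m$ and an unobserved load $\xi_a\in\mathbb R^m$. They satisfy the balance equation
$$
\xi_a=h_a(x):=\sum_{b\in N[a]}f_{ab}(x_a,x_b). \tag{1}
$$
The functions $f_{ab}$ are unknown and smooth, meaning $C^\infty$. We assume no relation between $f_{ab}$ and $f_{ba}$. The term $b=a$ collects shunts, local controls and lines to substations. Write $J=Dh$ for the Jacobian and $A_{ab}=\partial h_a/\partial x_b$ for its $m\times m$ blocks.

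**AC model**: Take $m=2$ and $x_a=V_a\in\mathbb C$. With line admittances $y_{ab}$, the exact equations are
$$
P_a=V_aI_a^*,\qquad I_a=\sum_b y_{ab}(V_a-V_b), \tag{2}
$$
where the sum includes lines to substations. They have the form (1). So do the DC and linear coupled approximations in [1], and the three-phase equations with $m=6$.

**Voltage-dependent loads**: Suppose $P_a=M_a(x_a)\xi_a+c_a(x_a)$, with $M_a$ invertible. This covers loads scaled by a voltage characteristic, as well as smooth Volt-VAR and Volt-Watt curves. Solving for $\xi_a$ preserves the form (1).

## III. Voltage Distribution from Unknown Flow Laws

**Assumption 1**: There is a hidden state $z\in\{1,\dots,Z\}$ with probabilities $\pi_z$. Given $z$, the loads are independent with smooth densities $\rho_a^z$.

**Assumption 2**: The map $h$ is a diffeomorphism from an open operating region $\mathcal X$ onto its image. The event $\xi\in h(\mathcal X)$ has probability $\kappa>0$, and voltages are recorded conditionally on it.

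**Assumption 3**: On $\mathcal X$, the block $A_{ab}$ is invertible for every $b\in N[a]$. If $a$ is internal and $b$ is a neighbor, then $\|A_{aa}^{-1}A_{ab}\|<1$ in operator norm.

The case $Z=1$, $\kappa=1$ corresponds to the two assumptions of [1]. A larger $Z$ models common causes such as weather. Assumption 3 says that a balance equation responds more to its own bus than to any single neighbor. The inequality serves only to decide which equation belongs to which bus.

For the AC model, put $Y_{aa}=\sum_b y_{ab}$. Then $A_{ab}v=-V_a(y_{ab}v)^*$ for $b\ne a$, and $A_{aa}v=I_a^*v+V_a(Y_{aa}v)^*$. So Assumption 3 holds if
$$
|P_a|<|V_a|^2\big(|Y_{aa}|-\max_b|y_{ab}|\big)
$$
at internal buses and $|P_a|<|V_a|^2|Y_{aa}|$ elsewhere. When the admittances lie in one quadrant, this asks that each load be small compared with the short-circuit power of its lines.

By change of variables, the voltage density is
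$$
p(x)=\kappa^{-1}\,|\det J(x)|\sum_{z}\pi_z\prod_{a\in\mathcal V}\rho_a^z\big(h_a(x)\big). \tag{3}
$$

**Generic Loads**: Call $\rho_a=(\rho_a^1,\dots,\rho_a^Z)$ the *profile* of bus $a$. A profile $\rho$ is *$r$-generic* if no nonzero real polynomial $\Phi$ satisfies
$$
\Phi\big(s,(\partial^\alpha\rho^z(s))_{z\le Z,\,|\alpha|\le r}\big)=0
$$
on a nonempty open subset of $\{s:\rho(s)\ne0\}$. The next lemma gives examples, shows that the property is typical, and puts it in the form we will use.

**Lemma 1.**

(a) Let $q(s)=-|s|^2/2$ on $\mathbb R^m$, or let $q(s)=-1/(R^2-|s|^2)$ on $|s|<R$, with $e^q=0$ outside. For almost every choice of vectors $\mu_{zk}$, the densities
$$
\rho^z(s)=\sum_{k=1}^{\binom{r+m}{m}}c_{zk}\,e^{q(s)+\mu_{zk}\cdot s},\qquad c_{zk}>0,
$$
form an $r$-generic profile. The first choice of $q$ gives Gaussian mixtures, and the second gives bounded loads.

(b) Let $\bar\rho$ be $r$-generic, and let $\rho$ be any smooth profile that vanishes wherever $\bar\rho$ does. Then $(1-\epsilon)\rho+\epsilon\bar\rho$ is $r$-generic for all but countably many $\epsilon\in(0,1)$.

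(c) Let $\rho$ be $r$-generic. Every nonempty open subset of $\{\rho\ne0\}$ contains a point where the Taylor series of $s_1,\dots,s_m$ and of all $\partial^\alpha\rho^z$, $|\alpha|\le r$, are algebraically independent over $\mathbb R$.

*Proof.* (a) For almost every choice, the $\mu_{zk}$ are linearly independent over $\mathbb Q$, and for each $z$ the square matrix $(\mu_{zk}^\alpha)_{|\alpha|\le r,\,k}$ is invertible. Put $E_{zk}=e^{q+\mu_{zk}\cdot s}$. Distinct monomials in the $E_{zk}$ are exponentials of rational functions with nonconstant differences.

Such exponentials are linearly independent over $\mathbb R(s)$. To see this, divide a shortest relation by its first term and differentiate. Minimality makes every term constant, whereas the exponential of a nonconstant rational function is not rational. Hence the $E_{zk}$ are algebraically independent over $\mathbb R(s)$.

Finally, $\partial^\alpha E_{zk}/E_{zk}$ equals $\mu_{zk}^\alpha$ plus lower powers of $\mu_{zk}$, with coefficients in $\mathbb R(s)$ that do not depend on $k$. So the $\partial^\alpha\rho^z$ arise from the $E_{zk}$ by an invertible linear map over $\mathbb R(s)$.

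(b) Let $u(s)$ be the vector of monomials of degree at most $d$ in $s$ and in the derivatives of the profile up to order $r$. Fix a ball with rational center and radius whose closure lies in $\{\bar\rho\neq0\}$. For the mixed profile, the $L^2$ Gram determinant of $u$ on this ball is a polynomial in $\epsilon$. It is nonzero at $\epsilon=1$, so it has finitely many roots. There are countably many choices of $d$ and of the ball.

(c) Fix $d$, and let $H(s)$ be the span of $u(s)$ and all its derivatives at $s$. The set where $H(s)$ is the whole space is open. Suppose it misses an open subset of $\{\rho\neq0\}$, and choose a point of that subset where $\dim H$ is largest. Nearby, one fixed list of derivatives is a basis of $H$, and differentiating this basis keeps it in $H$. Thus $H$ is locally constant, and a nonzero constant covector annihilates $u$ on an open set. This contradicts genericity. So the set is open and dense for every $d$, and Baire's theorem gives the required point. ∎

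## IV. Elimination based Identification

Define
$$
r_0=0,\qquad r_j=r_{j-1}+(r_{j-1}+1)^{2m},
$$
and put
$$
\nu=(2\Delta+1)(\Delta+1),\qquad t_*=2\nu\big(Z+3m^2(\Delta+1)\big).
$$
From now on, *generic* means $r_{t_*}$-generic. This order depends only on $\Delta$, $m$ and $Z$. Primes denote a second grid on the same buses, with the same $\Delta$, $m$ and $Z$.

**Theorem 1.** Let two grids satisfy Assumptions 1–3, and suppose $p=p'>0$ on a nonempty connected open set $O$. Let $a$ be an internal bus of $\mathcal G$ with a generic profile. Then $N'[a]=N[a]$, and
$$
h'_a=\Lambda_a h_a+\lambda_a\quad\text{on }O
$$
for a constant invertible matrix $\Lambda_a$ and a constant vector $\lambda_a$.

No genericity is required of the other loads, or of any load in the second grid.

The proof rests on the following lemma, which says that a generic load factor cannot be assembled from the other ingredients of (3). A *pair function* is a smooth real function of at most two of the voltages.

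**Lemma 2.** Let $O\subseteq(\mathbb R^m)^S$ be open. Let each of $u_1,\dots,u_t$ be either a pair function or a composition $\sigma_j\circ g_j$, with $g_j:O\to\mathbb R^m$ and $\sigma_j$ smooth and real-valued. Let $g:O\to\mathbb R^m$. Suppose the components of $g$ and of every $g_j$ are sums of pair functions from this list. Assume that, throughout $O$:

1. $Dg$ has rank $m$, and $\partial g/\partial x_b\ne0$ for three different buses $b$;
2. for every composition, the stacked matrix $\binom{Dg}{Dg_j}$ has rank greater than $m$.

If $\rho$ is $r_t$-generic and $Q_0,\dots,Q_Z$ are real polynomials in $u_1,\dots,u_t$ with
$$
\sum_{z=1}^Z Q_z\cdot(\rho^z\circ g)=Q_0\quad\text{on }O, \tag{4}
$$
then $Q_0$ vanishes on $O$.

*Proof.* Suppose not, and shrink $O$ so that $Q_0$ has no zero. Then the vectors $\rho\circ g$ and $(Q_1,\dots,Q_Z)$ have no zero either. The set $g(O)$ is open. Choose $x^*\in O$ such that $g(x^*)$ is a point given by Lemma 1(c).

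Replace every function by its Taylor series at $x^*$. Let $\mathbb F$ be the fraction field of $\mathbb R[[x-x^*]]$, with coordinate derivatives $\partial_i$. Since $g$ has a smooth local right inverse, the elements
$$
g^1,\dots,g^m,\qquad (\partial^\alpha\rho^z)\circ g\quad(z\le Z,\ |\alpha|\le r_t) \tag{5}
$$
are algebraically independent over $\mathbb R$.

*Step 1: Linearization.* Let $\Omega$ be the $\mathbb F$-vector space of Kähler differentials of $\mathbb F$ over $\mathbb R$. It is spanned by symbols $\delta v$, $v\in\mathbb F$, subject to $\mathbb R$-linearity and the product rule. We use two standard facts.

- Algebraically independent elements of $\mathbb F$ have $\mathbb F$-linearly independent differentials [23, Theorem 16.14].
- Each $\partial_i$ acts additively on $\Omega$, with $\partial_i(c\,\delta v)=(\partial_ic)\,\delta v+c\,\delta(\partial_iv)$ [21], [22].

For a composition $u_j=\sigma_j\circ g_j$, write $\sigma_\alpha=(\partial^\alpha\sigma_j)\circ g_j$ and define
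$$
\theta^j_\alpha=\delta\sigma_\alpha-\sum_l\sigma_{\alpha+e_l}\,\delta g_j^l .
$$
Apply $\partial_i$ and use $\partial_i\sigma_\alpha=\sum_l(\partial_ig_j^l)\sigma_{\alpha+e_l}$. The terms containing $\delta(\partial_ig_j^l)$ cancel, which leaves
$$
\partial_i\theta^j_\alpha=\sum_l(\partial_ig_j^l)\,\theta^j_{\alpha+e_l}. \tag{6}
$$
For a pair function $u_j(x_b,x_c)$, put $g_j=(x_b,x_c)$ and $\theta^j_\alpha=\delta(\partial^\alpha u_j)$, with $\alpha\in\mathbb N^{2m}$. Then (6) holds again. In both cases the space
$$
\Theta_j(k)=\operatorname{span}_{\mathbb F}\{\theta^j_\alpha:|\alpha|\le k\}
$$
has dimension at most $(k+1)^{2m}$.

Define $\eta^z_\alpha$ from the composition $\rho^z\circ g$ in the same way. For a vector of polynomials $R=(\sum_\alpha c_{z\alpha}\zeta^\alpha)_z\in\mathbb F[\zeta_1,\dots,\zeta_m]^Z$, write $\eta[R]=\sum c_{z\alpha}\eta^z_\alpha$.

All the differentials $\delta u_j$ and $\delta g^l$ lie in $\sum_j\Theta_j(0)$, because the inner maps of the compositions are sums of listed pair functions. Applying $\delta$ to (4) therefore gives
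$$
\eta[(Q_1,\dots,Q_Z)]\in\sum_{j=1}^t\Theta_j(0). \tag{7}
$$

*Step 2: Choice of directions.* For each $j$ there is an operator $X_j=\sum_i v_i\partial_i$, with $v_i\in\mathbb F$, such that
$$
X_jg_j=0,\qquad X_jg\ne0 .
$$
For a pair function, condition 1 supplies a coordinate derivative at a bus outside the pair. For a composition, condition 2 shows that the stacked matrix has rank greater than $m$ over $\mathbb F$. As $Dg_j$ has only $m$ rows, its kernel is not contained in that of $Dg$.

Let $X_j$ act on $\Omega$ by $X_j\omega=\sum_i v_i\,\partial_i\omega$. By (6), it maps $\Theta_j(k)$ into itself and every $\Theta_i(k)$ into $\Theta_i(k+1)$. Also,
$$
X_j\,\eta[R]=\eta\big[X_jR+(X_jg\cdot\zeta)R\big], \tag{8}
$$
where $X_jR$ is obtained by differentiating the coefficients of $R$.

*Step 3: Elimination.* We claim that for each $j=0,\dots,t$ there is a nonzero $R_j$ of degree at most $r_j$ with
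$$
\eta[R_j]\in\sum_{i>j}\Theta_i(r_j).
$$
The case $j=0$ is (7). For the induction step, write $\eta[R_{j-1}]=\omega+\omega'$, with $\omega\in\Theta_j(r_{j-1})$ and $\omega'\in\sum_{i>j}\Theta_i(r_{j-1})$.

The vectors $\omega,X_j\omega,X_j^2\omega,\dots$ all lie in $\Theta_j(r_{j-1})$. Hence some operator
$$
L=X_j^d+\sum_{k<d}c_kX_j^k,\qquad c_k\in\mathbb F,\quad d\le(r_{j-1}+1)^{2m},
$$
annihilates $\omega$. By (8), $L\eta[R_{j-1}]=\eta[R_j]$ for a polynomial vector $R_j$ whose top homogeneous part is $(X_jg\cdot\zeta)^d$ times that of $R_{j-1}$. So $R_j$ is nonzero and has degree at most $r_j$. Moreover $\eta[R_j]=L\omega'$ lies in $\sum_{i>j}\Theta_i(r_j)$. This proves the claim.

At $j=t$ we obtain $\eta[R_t]=0$ with $R_t\neq0$. This is a nontrivial linear relation among the differentials of the elements (5), which is impossible. ∎

**Patches**: We apply Lemma 2 after freezing all but a few voltages. Let $|S|\le2\Delta+1$, fix the voltages $y$ on $N_2[S]\setminus S$, and let $x_S$ range over an open set. Put $g_c(x_S)=h_c(x_S,y)$ for $c\in N[S]$. A *patch* is a function represented as
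$$
F(x_S)=\sum_z D_z(x_S)\prod_{c\in N[S]}\rho_c^z\big(g_c(x_S)\big), \tag{9}
$$
where each $D_z$ is a real polynomial in the first derivatives of the laws $f_{cb}$, $c\in N[S]$, evaluated at $(x_S,y)$. We require only the degree bound, smoothness, and Assumption 3 for the buses of $N[S]$ at these points.

**Lemma 3.** Suppose two patches on the same set $S$ and the same domain define the same function $F$. Let $a$ be internal with a generic profile in the first patch, and let $N[a]\cup N'[a]\subseteq S$. At every point where $F\ne0$, we have $Dg'_a=\Lambda\,Dg_a$ for an invertible matrix $\Lambda$. In particular, $N'[a]=N[a]$ unless $F\equiv0$.

*Proof.* Let a tilde refer to either patch. Each $D\tilde g_c$ has rank $m$, since its blocks are invertible on the nonempty set $\tilde N[c]\cap S$. Its other blocks are zero.

Suppose $\binom{Dg_a}{D\tilde g_c}$ has rank $m$ at some point. Then $D\tilde g_c=\Lambda Dg_a$ there, with $\Lambda$ invertible, and so
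$$
\tilde N[c]\cap S=N[a]. \tag{10}
$$
This makes $c$ internal in its own graph. It also gives $c\in\tilde N[a]\subseteq S$, and hence $c\in N[a]$. If $c\ne a$, comparing blocks gives
$$
\tilde A_{cc}^{-1}\tilde A_{ca}=\big(A_{aa}^{-1}A_{ac}\big)^{-1}.
$$
A matrix and its inverse cannot both have norm less than one, so this contradicts Assumption 3. Thus for $c\neq a$ the stacked rank exceeds $m$ everywhere, in both patches.

Now suppose $\binom{Dg_a}{Dg'_a}$ also has rank greater than $m$ at a point where $F\ne0$. Both properties persist in a neighborhood. List the components of the laws of both patches, their first derivatives, and all load factors other than the $\rho_a^z\circ g_a$. The list has at most $t_*$ members. Equality of the two representations (9) is then an identity (4), with $g=g_a$ and $Q_0=F$. Lemma 2 gives $F=0$, a contradiction.

So the rank is $m$ wherever $F\ne0$, and (10) with $c=a$ gives the last assertion. ∎

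*Proof of Theorem 1.* Take $S=N[a]\cup N'[a]$. Around any point of $O$, freeze the voltages outside $S$. The rows of $J$ and the load factors indexed outside $N[S]$ become constant, and $\det J$ has locally constant sign. So (3) is a patch, and the same holds for $p'$. Lemma 3 gives $N'[a]=N[a]$ and
$$
Dh'_a(x)=\Lambda(x)\,Dh_a(x)\quad\text{on }O.
$$

Let $b$ and $c$ be distinct neighbors of $a$. Then $\Lambda=A'_{ab}A_{ab}^{-1}$ is a smooth function of $(x_a,x_b)$, and likewise of $(x_a,x_c)$. Its derivatives with respect to all voltages other than $x_a$ therefore vanish.

Let $\partial_i$ be a coordinate derivative at bus $a$. Apply $\partial_i$ to $A'_{ab}=\Lambda A_{ab}$, and apply $\partial/\partial x_b$ to $\partial_ih'_a=\Lambda\,\partial_ih_a$. Subtracting gives $(\partial_i\Lambda)A_{ab}=0$. Hence $\Lambda$ is constant on $O$, and so is $h'_a-\Lambda h_a$. ∎

**Corollary 1.** Let $\mathcal G$ be connected, with $n\ge3$ and generic profiles at its internal buses. Let a second grid have the same voltage distribution, and let both satisfy Assumptions 1–3. Then $\mathcal E\subseteq\mathcal E'$, and any additional edge joins two leaves of $\mathcal G$. Thus $\mathcal G$ is the unique sparsest topology that explains the voltages. If the internal profiles of the second grid are also generic, then $\mathcal G'=\mathcal G$.

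*Proof.* Every edge of $\mathcal G$ has an internal endpoint, and Theorem 1 fixes the neighbors of every internal bus. An additional edge makes a leaf of $\mathcal G$ internal in $\mathcal G'$. If its profile in the second grid is generic, this contradicts Theorem 1 with the grids exchanged. ∎

**Gaussian example**: Neither genericity nor the restriction to internal buses can simply be dropped. Consider the path
$$
h_1=3x_1-x_2,\qquad h_2=3x_2-x_1-x_3,\qquad h_3=3x_3-x_2,
$$
with independent loads, of which $\xi_1$ and $\xi_3$ are standard normal. Rotating $(h_1,h_3)$ by a small nonzero angle preserves the voltage distribution and Assumptions 1–3. It changes the leaf equations and turns the path into a triangle.

**Exponential example**: In contrast with the linear theory [11], non-Gaussian loads are not enough. Near $x=(1,1,1)$, take
$$
h_1=4x_1-2x_2-x_3,\qquad h_2=-x_1+2x_2+x_3,\qquad h_3=-x_1-x_2+4x_3 .
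$$
Let the loads be independent, with $\xi_1$ and $3\xi_2$ standard exponential. The ratio of these two variables is independent of their sum [24]. Since $h_1/x_1=3h_1/(h_1+h_2)$, the equations
$$
h_1'=h_1/x_1,\qquad h_2'=h_1+3h_2,\qquad h_3'=h_3
$$
also have independent loads and explain the same voltages. Both systems have the form (1) and satisfy Assumption 3 near this point. The densities can be smoothed away from the operating region without changing (3).

## V. Topology Learning from Finite Samples

For a bound uniform in $n$, we fix a class $\mathcal C$ of grids. Rescale the voltage band to $B=[0,1]^m$, and let $\mathcal X$ be the interior of $B^n$. Fix $\Delta,m,Z$, a constant $K>1$, a compact family of smooth laws on $B\times B$, and a compact family of generic profiles. Compactness refers to uniform convergence of each derivative on compact sets. Both families may be infinite-dimensional.

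The class $\mathcal C$ consists of all connected grids with $n\geq3$ that are built from these families, satisfy Assumptions 1–3, and obey the following bounds on $B^n$.

- **(U1)** $\|A_{ab}^{-1}\|\le K$ for $b\in N[a]$, and the norms in Assumption 3 are at most $1-1/K$.
- **(U2)** $J$ is invertible, and the entries of $J^{-1}$ have absolute value at most $K$.
- **(U3)** Either $\kappa\ge1/K$, or $\rho_a^z(h_a(x))\ge1/K$ for all $a,z,x$.

Such classes contain arbitrarily large lossy AC grids. For example, take boundedly many lines per bus, admittances in a compact subset of an open quadrant, and reduced admittance matrices with $\|Y^{-1}\|_\infty$ bounded. Let $J_0$ be the Jacobian at flat voltage. A sufficiently narrow band, independent of $n$, gives (U1) and $\|J_0^{-1}J-I\|_\infty\le1/2$. Injectivity and (U2) follow. By the contraction principle, $\kappa=1$ when every load is supported in a sufficiently small fixed ball about zero.

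Below, $C$ denotes constants that depend only on $\mathcal C$. Put $w=\nu(\Delta+1)$, so that $|N_2[S]|\le w$ whenever $|S|\le2\Delta+1$. Write $p_W$ for the marginal density of the voltages in $W$.

**Lemma 4.** Let a grid belong to $\mathcal C$, and let $|W|\le2w$.

(a) The density $p_W$ is $C$-Lipschitz.

(b) If $|S|\le2\Delta+1$ and $W\supseteq N_2[S]$, every slice $x_S\mapsto p_W(x_S,y)$ is a patch. The degrees and coefficients of its polynomials $D_z$ are bounded by $C$.

*Proof.* For $U\subseteq W$, let $x^U$ be $x$ with the voltages in $U$ set to zero. By (1), $J(x)-J(x^U)$ vanishes outside its $N[U]\times N[U]$ block. Call this block $E_U$; it depends only on the voltages in $N[U]$. Let $M_U$ be the same block of $J(x^U)^{-1}$, which does not depend on $x_U$. Then
$$
\det J(x)=\det J(x^U)\,\det(I+E_UM_U). \tag{11}
$$
The last factor is positive, because $\det J$ has no zero on $B^n$. By (U2), it is at most $C$ and is $C$-Lipschitz in $x_U$. Exchanging the roles of $x$ and $x^U$ shows that it is at least $1/C$.

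The function
$$
\psi(x)=\kappa^{-1}|\det J(x^W)|\sum_z\pi_z\prod_{c\notin N[W]}\rho_c^z(h_c(x))
$$
does not depend on $x_W$. We claim that $\int_{B^n}\psi\le C$. Under the second alternative of (U3), this follows from $\psi\le Cp$. Under the first, bound $|\det J(x^W)|$ by $C|\det J(x)|$ and substitute $s=h(x)$. The remaining load densities integrate to at most one, and the coordinates $s_c$, $c\in N[W]$, lie in a fixed bounded set.

By (3) and (11), changing only $x_W$ changes $p$ by at most $C\psi$ times the displacement. Integrating out the other voltages proves (a).

For (b), use (11) with $U=S$. The slice has the form (9) with
$$
D_z=\int \det(I+E_SM_S)\;\kappa^{-1}\pi_z|\det J(x^S)|\prod_{c\notin N[S]}\rho_c^z(h_c(x))\;dx_{\mathcal V\setminus W}.
$$
The weight multiplying $\det(I+E_SM_S)$ does not depend on $x_S$ and is at most $C\psi$. The matrix $E_S$ does not depend on the integration variables. So $D_z$ is a polynomial in the entries of $E_S$, of degree at most $m\nu$ and with bounded coefficients. For fixed $y$, these entries are sums of first derivatives of the laws, minus bounded constants. ∎

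For $a\in T\subseteq S$ with $|S|\le2\Delta+1$, let $\mathcal F(a,T,S)$ be the set of slices in Lemma 4(b) that have maximum at least $1/2$ and come from grids in $\mathcal C$ with $N[a]=T$. Up to renaming buses, there are finitely many triples $(a,T,S)$.

**Lemma 5.** There is $\gamma\in(0,1]$, depending only on $\mathcal C$, with the following property. If $T\ne T'$ and $|T|\ge3$, then $\mathcal F(a,T,S)$ and $\mathcal F(a,T',S)$ are at distance at least $\gamma$ in the supremum norm.

*Proof.* Otherwise, for some fixed $(a,T,T',S)$, there are two sequences of slices whose distance tends to zero. Pass to a subsequence along which, in each sequence, the edges meeting $N[S]$ are fixed up to renaming buses outside $S$. By compactness and Lemma 4(b), we may also assume that the laws, profiles, frozen voltages and polynomial coefficients converge.

The limits are patches, since (U1) passes to the limit. Their profiles belong to the given compact family and are therefore generic. The two patches define the same function, whose maximum is at least $1/2$. Lemma 3 gives $T=T'$, a contradiction. ∎

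**Local Test**: Put $\epsilon=\gamma/4$. By Lemma 4(a), the slices are uniformly Lipschitz and uniformly bounded. So each $\mathcal F(a,T,S)$ contains a finite $\epsilon$-net. Fix these nets once for the class. They form a table whose size does not depend on $n$.

Let $\hat p_W$ be the histogram density of the samples on cubes of side $1/k$. Choose the constant $k$ so that every $p_W$, $|W|\le 2w$, varies by at most $\epsilon/2$ within a cube. For $W\supseteq S$, take a maximizer $(\hat x_S,\hat y)$ of $\hat p_W$. We say that $W$ *supports* $(a,T,S)$ if $\hat p_W(\cdot,\hat y)$ is within $2\epsilon$ of a member of the net for $\mathcal F(a,T,S)$.

Algorithm 1 uses this test in an exhaustive neighborhood search, a strategy used for Markov random fields in [25].

---

**Algorithm 1** Topology Learning with Unknown Flow Laws

**Input:** $\ell$ independent voltage samples; the table of $\mathcal C$
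**Output:** edge set $\hat{\mathcal E}$

1. Compute $\hat p_W$ for all $W$ with $|W|\le2w$.
2. For each bus $a$ and each $T\ni a$ with $3\le|T|\le\Delta+1$, accept $(a,T)$ if the following holds:
   - for every $S\supseteq T$ with $|S|\le2\Delta+1$,
   - there is $W_1\supseteq S$ with $|W_1|\le w$ such that,
   - for every $W_2$ with $|W_2|\le w$, the set $W_1\cup W_2$ supports $(a,T,S)$.
3. Return all edges $(ab)$ with $(a,T)$ accepted and $b\in T\setminus\{a\}$.

---

**Theorem 2.** For every grid in $\mathcal C$ and every $\tau\in(0,1)$, Algorithm 1 returns $\mathcal E$ with probability at least $1-\tau$ if
$$
\ell\ge C\log(n/\tau).
$$
Conversely, for every sufficiently large $n$ occurring in $\mathcal C$, an estimator that succeeds with probability at least $1/2$ on all $n$-bus grids in $\mathcal C$ needs $\ell\ge(\log n)/C$.

*Proof.* There are at most $(n+1)^{2w}$ sets $W$, each with a bounded number of cells. By Hoeffding's inequality and a union bound, the stated sample size gives $\|\hat p_W-p_W\|_\infty\le\epsilon$ for all of them, with probability at least $1-\tau$. Assume this event.

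Suppose $S\supseteq N[a]$ and $W\supseteq N_2[S]$. Since $B^W$ has volume one, $\max\hat p_W\ge1$. The true slice $p_W(\cdot,\hat y)$ therefore has maximum at least $1/2$ and belongs to $\mathcal F(a,N[a],S)$. Hence $W$ supports $(a,N[a],S)$. It supports no other triple $(a,T,S)$ with $|T|\ge3$, since the two families would then be within $3\epsilon<\gamma$ of each other.

If $a$ is internal, the pair $(a,N[a])$ is accepted, by taking $W_1=N_2[S]$ for each $S$. Any candidate $T\ne N[a]$ is rejected, by taking $S=T\cup N[a]$ and $W_2=N_2[S]$. Every edge has an internal endpoint, so $\hat{\mathcal E}=\mathcal E$.

For the converse, take an $n$-bus grid in $\mathcal C$. All its relabelings belong to $\mathcal C$. A connected graph of degree at most $\Delta$ has at most $n\Delta^{n-1}$ automorphisms, as one sees by choosing the images of vertices along a spanning tree. The relabelings thus give $M$ distinct topologies with $\log M\ge n\log n-Cn$.

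Every grid in $\mathcal C$ satisfies $p\le C^n$. Under the first alternative of (U3), this follows from (3) and Hadamard's inequality. Under the second, changing one voltage changes $p$ by a bounded factor, and $p$ has average one. So each sample has relative entropy at most $Cn$ with respect to the uniform distribution on $B^n$.

The mutual information between $\ell$ samples and a uniformly chosen one of these topologies is therefore at most $Cn\ell$. Fano's inequality bounds the success probability by $(Cn\ell+\log2)/\log M$, which proves the claim. ∎

**Complexity**: The histograms take $O(\ell\,n^{2w})$ operations. Step 2 performs $n^{O(\Delta^3)}$ tests, each of constant cost. The running time is thus polynomial in $n$ for every fixed class. The gap $\gamma$ and the table are obtained by compactness. Theorem 2 therefore settles the dependence on grid size, but it does not supply numerical sample sizes or a practical implementation.

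## VI. Conclusion

We have shown that topology learning needs neither a separable Jacobian nor a known power flow model. For generic loads, the voltage distribution determines the topology of a meshed, lossy grid. It also determines the balance equation and the load of every internal bus up to an affine map. Voltage records can therefore reveal individual consumption even to an observer who knows nothing about the lines. Within uniformly well-conditioned classes of bounded degree, logarithmically many samples suffice for the topology, and this order is optimal.

The results require measurements of the full voltage $x_a$ at every load bus. Our bound on the order of the exceptional differential equations is very large. Common parametric densities solve such equations, so Theorem 1 covers them only after a perturbation as in Lemma 1(b). Classifying the loads for which identification actually fails, and finding an estimator with explicit constants, remain open.
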